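# A TRACE-ONLY PROOF OF GLOBAL CONVERGENCE OF A BFGS METHOD FOR SYMMETRIC NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A short, self-contained proof is given for Zhou's global convergence theorem on a BFGS method for symmetric nonlinear equations. The Byrd–Nocedal theorem and its log-determinant potential are replaced by one identity, the BFGS update summed over $n+1$ steps. It shows that failure to converge would produce $n+1$ linearly independent vectors in $\mathbb R^n$. As in the original theorem, the Jacobian is continuous, symmetric, bounded and uniformly nonsingular on an open convex set containing the level set. The residuals then tend to zero, and the iterates converge to the solution if it is unique. An example shows that uniqueness, which the original statement takes for granted, does not follow from these assumptions.

## 1. Introduction.

BFGS type methods solve a system of equations without evaluating its Jacobian, but their directions need not reduce the residual. This makes their global analysis harder than in minimization. We consider

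$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $J(x)=F'(x)$ is symmetric.

The methods in question take steps $s_k=\alpha_kd_k$ with $\alpha_k>0$ and update a matrix by

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\delta_k\delta_k^T}{\delta_k^Ts_k}.\tag{2}$$

If $B_k$ is symmetric positive definite and $\delta_k^Ts_k>0$, then $B_{k+1}$ is symmetric positive definite too. Indeed, the first two terms form a positive semidefinite matrix whose kernel is spanned by $s_k$, and the third is semidefinite and positive on $s_k$.

The usual analysis of (2), due to Powell [11], follows both the trace and the determinant of $B_k$. Byrd and Nocedal [2] combined them in the potential $\operatorname{tr}B-\ln\det B$ and proved that, under uniform curvature bounds, a fixed proportion of the steps are well scaled. Recent analyses such as [4, 7] rest on the same potential. When the vectors $B_kd_k$ vary slowly, the following lemma allows us to do without the determinant.

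**Lemma 1.1.** *Let $\{B_k\}$ be generated by (2) from a symmetric positive definite $B_0$, with $s_k=\alpha_kd_k\ne0$. Put $p_k=-B_kd_k$ and $w_k=d_k^TB_kd_k=-p_k^Td_k$. Suppose that $p_{k+1}-p_k\to0$ and that, for some $c,C>0$ and all $k$,*

$$\delta_k^Ts_k\ge c\|s_k\|^2,\qquad \|\delta_k\|\le C\|s_k\|,\qquad \|p_k\|\ge c.\tag{3}$$

*Then $w_k/(1+\|d_k\|)$ does not tend to zero.*

**Proof.** Let $v_k=d_k/\|d_k\|$ and $z_k=\delta_k/\sqrt{\delta_k^Ts_k}$. By (3), $\|z_k\|^2\le C^2/c$ and $z_k^Tv_k\ge\sqrt c$. Summing (2) gives, for $j\ge k$,

$$B_j+\sum_{i=k}^{j-1}\frac{p_ip_i^T}{w_i}=B_k+\sum_{i=k}^{j-1}z_iz_i^T.\tag{4}$$

Since $\operatorname{tr}B_k$ stays positive, the set $K$ of indices with $\operatorname{tr}B_{k+n+1}\ge\operatorname{tr}B_k-1$ is infinite. For $k\in K$, the trace of (4) with $j=k+n+1$ yields

$$\sum_{i=k}^{k+n}\frac{c^2}{w_i}\le1+(n+1)\frac{C^2}{c}.\tag{5}$$

Suppose that $w_k/(1+\|d_k\|)\to0$. Let $k\to\infty$ in $K$, with $i,j$ ranging over $k,\dots,k+n$. Then $(1+\|d_j\|)/w_j\to\infty$, while $1/w_j$ is bounded by (5). Hence $p_j^Tv_j=-w_j/\|d_j\|\to0$. Since $p_i-p_j\to0$, also $p_i^Tv_j\to0$.

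Now evaluate the quadratic forms in (4) at $v_j$. Using $v_j^TB_jv_j=(p_j^Tv_j)^2/w_j$, $v_j^TB_kv_j>0$ and (5), we obtain

$$\sum_{i=k}^{j-1}(z_i^Tv_j)^2\le\sum_{i=k}^{j}\frac{(p_i^Tv_j)^2}{w_i}\to0.$$

Along a subsequence of $K$, the bounded vectors $z_{k+a}$ and $v_{k+a}$ converge to limits $\bar z_a$ and $\bar v_a$ for $a=0,\dots,n$. These satisfy $\bar z_a^T\bar v_b=0$ for $a<b$ and $\bar z_a^T\bar v_a\ge\sqrt c$. The matrix $(\bar z_a^T\bar v_b)$ is thus triangular with positive diagonal, so $\bar v_0,\dots,\bar v_n$ are linearly independent in $\mathbb R^n$. This is impossible. $\square$

The trace estimate above is Powell's [11], and the triangular relations resemble the conjugacy behind quadratic termination [6]. The conclusion of the lemma also follows from the stronger theorem of [2]. Our contribution is the determinant-free argument, which we have not found in the literature.

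Li and Fukushima [8] introduced a globally convergent BFGS method for (1), with a derivative-free nonmonotone line search and a matrix $B_k$ that models $J(x_k)^2$. Zhou [13] combined that line search with an update adapted from Zhang and Tang [12], designed so that $B_k$ models the Jacobian itself. His main result [13, Theorem 2.4] is the global convergence of this method. His proof, the only one known to us, invokes the Byrd–Nocedal theorem and a sequence lemma of Dennis and Moré [3]. It also derives an explicit lower bound for the stepsize, and it separates two cases according to how often a unit-step test succeeds.

Our aim is to prove that theorem without any of these four ingredients. If the method failed to converge, its steps would shrink to zero, so $p_k$ would vary slowly. The rejected trial steps would then give $w_k=o(1+\|d_k\|)$, which Lemma 1.1 forbids.

Section 2 states the algorithm and proves the theorem. Section 3, which is not needed for that proof, treats the case of several solutions. We write $\|\cdot\|$ for the 2-norm, $F_k=F(x_k)$ and $J_k=J(x_k)$.

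## 2. Algorithm and global convergence.

We first recall the method of [13].

**Algorithm 2.1**

**Step 1.** Fix $x_0\in\mathbb R^n$, a symmetric positive definite $B_0$, constants $\sigma_1,\sigma_2,\mu_1,\mu_2,\alpha_{-1}>0$ and $r,\rho\in(0,1)$, and numbers $\eta_k>0$ with $\sum_k\eta_k\le\eta<\infty$. Set $k=0$.

**Step 2.** Stop if $F_k=0$.

**Step 3.** Solve $B_kd_k=-p_k$, where

$$p_k=\alpha_{k-1}F_k+(1-\alpha_{k-1})g_k,\qquad g_k=\frac{F(x_k+\alpha_{k-1}F_k)-F_k}{\alpha_{k-1}}.\tag{6}$$

**Step 4.** Take $\alpha_k=1$ if $\|F(x_k+d_k)\|\le\rho\|F_k\|$. Otherwise let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ with

$$\|F(x_k+\alpha d_k)\|^2\le(1+\eta_k)\|F_k\|^2-\sigma_1\alpha^2\|F_k\|^2-\sigma_2\alpha^2\|d_k\|^2.\tag{7}$$

**Step 5.** Put $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$ and $y_k=F_{k+1}-F_k$.

**Step 6.** Form $B_{k+1}$ by (2), with

$$\delta_k=\begin{cases}y_k,&\text{if } y_k^Ts_k\ge\mu_1\|F_k\|\|s_k\|^2,\\[1mm] y_k+\Big(\max\Big\{0,-\dfrac{y_k^Ts_k}{\|s_k\|^2}\Big\}+\mu_2\|F_k\|\Big)s_k,&\text{otherwise.}\end{cases}\tag{8}$$

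**Step 7.** Increase $k$ by one and return to Step 2.

The search in Step 4 is finite because $\eta_k\|F_k\|^2>0$. If $s_k=0$, then (2) is undefined, and we take $B_{k+1}=B_k$. Otherwise both branches of (8) give

$$\delta_k^Ts_k\ge\min\{\mu_1,\mu_2\}\|F_k\|\|s_k\|^2>0,\tag{9}$$

so every $B_k$ is positive definite. The algorithm can stop only at a solution, so we consider infinite runs. Let

$$\Omega=\{x:\|F(x)\|\le e^{\eta/2}\|F_0\|\}.$$

The assumptions are those of [13].

**Assumption 2.1.** There are an open convex set $\Omega_1\supset\Omega$ and constants $m,M>0$ such that, for every $x\in\Omega_1$, the matrix $J(x)$ is symmetric and

$$m\|d\|\le\|J(x)d\|\le M\|d\|\qquad\text{for all }d\in\mathbb R^n.$$

We need an error bound of the kind stated without proof in [13, (20)]. We derive it by the standard device underlying Ekeland's principle [5].

**Lemma 2.1.** *Under Assumption 2.1, every $x\in\Omega$ lies within distance $2\|F(x)\|/m$ of a solution of (1).*

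**Proof.** The continuous coercive function $u\mapsto\|F(u)\|+\frac m2\|u-x\|$ has a minimizer $z\in\mathbb R^n$. Comparison with $u=x$ gives $\|F(z)\|+\frac m2\|z-x\|\le\|F(x)\|$. Thus $z\in\Omega$, and $z$ is within the stated distance. Minimality also gives $\|F(u)\|\ge\|F(z)\|-\frac m2\|u-z\|$ for all $u$. If $F(z)\ne0$, this bounds the norm of the gradient of $\|F\|$ at $z$ by $m/2$. But that gradient is $J(z)F(z)/\|F(z)\|$, whose norm is at least $m$. Hence $F(z)=0$. $\square$

The next lemma treats the two tests of Step 4 together.

**Lemma 2.2.** *The iterates of Algorithm 2.1 lie in $\Omega$. If $\|F_k\|$ does not tend to zero, then*

$$\tau:=\inf_k\|F_k\|>0,\qquad\alpha_k\to0,\qquad s_k\to0.$$

**Proof.** With $\sigma=\min\{\sigma_1,1-\rho^2\}$, either test gives

$$\|F_{k+1}\|^2\le(1+\eta_k-\sigma\alpha_k^2)\|F_k\|^2.\tag{10}$$

Since $1+t\le e^t$, it follows that

$$\|F_j\|^2\le\exp\Big(\eta-\sigma\sum_{i=k}^{j-1}\alpha_i^2\Big)\|F_k\|^2\qquad(j\ge k).$$

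Taking $k=0$ shows that $x_j\in\Omega$. The same bound forces $F_j\to0$ if $\tau=0$ or $\sum\alpha_i^2=\infty$. So if $F_j\not\to0$, then $\tau>0$ and $\alpha_k\to0$. In that case $\alpha_k$ comes from (7) for all large $k$, whence

$$\sigma_2\|s_k\|^2\le\|F_k\|^2-\|F_{k+1}\|^2+\eta_ke^\eta\|F_0\|^2.$$

The right side has bounded partial sums, so $s_k\to0$. $\square$

We now prove [13, Theorem 2.4]. As is usual for backtracking (see [1, Section 1.2] and [8, 13]), we examine the last rejected trial step.

**Theorem 2.3.** *Let Assumption 2.1 hold, and suppose that (1) has a unique solution $x^*$. Then the sequence generated by Algorithm 2.1 satisfies $\|F_k\|\to0$ and $x_k\to x^*$.*

**Proof.** By Lemmas 2.1 and 2.2, $\|x_k-x^*\|\le2\|F_k\|/m$. Hence $\{x_k\}$ is bounded, and it suffices to show that $F_k\to0$. Suppose not, so that $\|F_k\|\ge\tau>0$, $\alpha_k\to0$ and $s_k\to0$. Because $\{x_k\}$ is bounded, every $C^1$ map $\Phi$ on $\mathbb R^n$ satisfies

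$$\Phi(x_k+h_k)-\Phi(x_k)=\Phi'(x_k)h_k+o(\|h_k\|)\qquad\text{whenever }h_k\to0.\tag{11}$$

Taking $\Phi=F$ and $h_k=\alpha_{k-1}F_k$ gives $g_k=J_kF_k+o(1)$. By (6),

$$p_k=J_kF_k+o(1).\tag{12}$$

Thus $\|p_k\|\ge m\tau/2$, and in particular $s_k\ne0$, for all large $k$. Also $p_{k+1}-p_k\to0$, since $s_k\to0$ and $x\mapsto J(x)F(x)$ is uniformly continuous on bounded sets. Convexity of $\Omega_1$ gives $\|y_k\|\le M\|s_k\|$, so (8) and (9) yield

$$\delta_k^Ts_k\ge\tau\min\{\mu_1,\mu_2\}\|s_k\|^2,\qquad\|\delta_k\|\le\big(2M+\mu_2e^{\eta/2}\|F_0\|\big)\|s_k\|.$$

All hypotheses of Lemma 1.1 therefore hold from some index on.

For large $k$ we have $\alpha_k<1$, so the trial step $t_k=\alpha_k/r$ violated (7). Apply (11) with $\Phi=\|F\|^2$ and $h_k=t_kd_k=s_k/r$. By symmetry, the gradient of $\Phi$ at $x_k$ is $2J_kF_k$, which equals $2p_k+o(1)$ by (12). With $w_k=-p_k^Td_k>0$, we get

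$$-\sigma_1t_k^2\|F_k\|^2-\sigma_2t_k^2\|d_k\|^2<\|F(x_k+t_kd_k)\|^2-\|F_k\|^2=-2t_kw_k+o(t_k\|d_k\|).$$

Divide by $t_k$. Since $t_k\to0$ and $t_k\|d_k\|\to0$, this gives $w_k=o(1+\|d_k\|)$, contradicting Lemma 1.1. $\square$

## 3. Uniqueness of the solution.

In [13], uniqueness of $x^*$ and boundedness of $\Omega$ are presented as consequences of Assumption 2.1. Neither follows from it, which is why Theorem 2.3 states uniqueness explicitly.

**Example 3.1.** Let $F(u,v)=(e^u\cos v-1,\,-e^u\sin v)^T$. Its Jacobian

$$J(u,v)=e^u\begin{pmatrix}\cos v&-\sin v\\-\sin v&-\cos v\end{pmatrix}$$

is symmetric, and both of its singular values equal $e^u$. Choose $x_0$ with $0<e^{\eta/2}\|F_0\|\le1/2$. Since $\|F(u,v)\|\ge|e^u-1|$, the set $\Omega$ lies in the strip $\Omega_1=\{|u|<1\}$. So Assumption 2.1 holds with $m=1/e$ and $M=e$. Yet $(0,2\pi j)$ solves (1) for every integer $j$.

The first conclusion of [13, Theorem 2.4] makes sense for such problems as well, and it remains true. The additional step is the classical path-lifting argument for Hadamard's inverse function theorem (compare [10, Section 5.3]), which we include in full.

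**Theorem 3.2.** *Under Assumption 2.1 alone, the sequence generated by Algorithm 2.1 satisfies $\|F_k\|\to0$, and the distance from $x_k$ to the solution set of (1) tends to zero.*

**Proof.** The second claim follows from the first by Lemma 2.1. Suppose that $F_k\not\to0$. The contradiction in the proof of Theorem 2.3 used uniqueness only to bound $\{x_k\}$, so it suffices to prove that this sequence is bounded.

Put $R=e^{\eta/2}\|F_0\|$ and $V=\{x:\|F(x)\|<R\}$. By (10),

$$\sup_k\|F_k\|^2\le(1+\eta_0)e^{\eta-\eta_0}\|F_0\|^2<R^2.$$

On the segment $[x_k,x_{k+1}]\subset\Omega_1$ we have $\|F\|\le\|F_k\|+M\|s_k\|$, and $s_k\to0$ by Lemma 2.2. These segments therefore lie in $V$ for large $k$. Hence a tail of $\{x_k\}$ lies in a single connected component $U$ of $V$. We show that $U$ is bounded.

For $x\in V$, consider a continuous path $\gamma_x$ with

$$\gamma_x(0)=x,\qquad F(\gamma_x(t))=(1-t)F(x),\qquad 0\le t\le1.\tag{13}$$

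Such a path stays in $V$, where $F$ is a local diffeomorphism. It is therefore unique on any initial interval, and its velocity $-J(\gamma_x)^{-1}F(x)$ has norm at most $R/m$. The inverse function theorem starts the path and continues it past any point it reaches. The speed bound provides a limit at the end of any half-open interval of existence, and this limit still satisfies (13). So $\gamma_x$ exists on $[0,1]$, and $P(x)=\gamma_x(1)$ is a solution of (1) within distance $R/m$ of $x$.

If $x^j\to x$ in $V$, the Arzelà–Ascoli theorem shows that every subsequence of $\{\gamma_{x^j}\}$ has a uniformly convergent subsequence. Its limit satisfies (13) and so equals $\gamma_x$. Thus $P$ is continuous. The solutions of (1) are isolated, so $P$ is constant on $U$. Hence $U$ lies in a ball of radius $R/m$. $\square$

## 4. Conclusions.

Under Assumption 2.1, the residuals of Zhou's BFGS method tend to zero, and its iterates converge to the solution whenever that solution is unique. The analysis of the matrices reduces to the summed update (4), used once through its trace and once as a quadratic form. The argument is qualitative. It relies on slow variation of $B_kd_k$ and, unlike the Byrd–Nocedal theorem (see also [9, Section 6.4] for the potential method), gives no proportion of good steps. Global convergence of this method does not require one.

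## REFERENCES

[1] D. P. Bertsekas, *Nonlinear Programming*, 2nd edition, Athena Scientific, Belmont, 1999.

[2] R. H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.*, 26 (1989), 727–739.

[3] J. E. Dennis and J. J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Math. Comput.*, 28 (1974), 549–560.

[4] L. Ding, Q. Jin, J. Yang and B. Zhou, On the complexity of the BFGS method for smooth convex optimization without strong convexity, arXiv:2608.16009, 2026.

[5] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.*, 47 (1974), 324–353.

[6] R. Fletcher and M. J. D. Powell, A rapidly convergent descent method for minimization, *Comput. J.*, 6 (1963), 163–168.

[7] Q. Jin, R. Jiang and A. Mokhtari, Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search, *Adv. Neural Inf. Process. Syst.*, 37 (2024), 16810–16851.

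[8] D. Li and M. Fukushima, A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations, *SIAM J. Numer. Anal.*, 37 (1999), 152–172.

[9] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd edition, Springer, New York, 2006.

[10] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[11] M. J. D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in *Nonlinear Programming*, SIAM-AMS Proceedings, 9, Amer. Math. Soc., Providence, 1976, 53–72.

[12] L. Zhang and H. Tang, A hybrid MBFGS and CBFGS method for nonconvex minimization with a global complexity bound, *Pac. J. Optim.*, 14 (2018), 693–702.

[13] W. Zhou, A globally convergent BFGS method for symmetric nonlinear equations, *J. Ind. Manag. Optim.*, 18 (2022), 1295–1303.
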